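\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title[On the traces of large powers of non-Hermitian random matrices]{On the traces of large powers of\\ non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the asymptotic behavior of $\tr X^M$ at every rate of growth of the exponent $M\to\infty$. Here $X$ is an $N\times N$ matrix with independent complex entries, which match the complex Ginibre ensemble up to second moments and have bounded eighth moments after scaling by $\sqrt N$. If $M/\sqrt{N\log N}\to\tau$, the trace is asymptotically Gaussian for $\tau\le1$, isotropic stable of index $2/\tau$ for $1<\tau<\infty$, and given by a single eigenvalue for $\tau=\infty$. The Ginibre case follows from the decomposition of powers of eigenvalues into independent blocks. The general case follows from a comparison argument that needs neither Girko's formula nor a local law for $X$.
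\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The moments of traces of Gaussian matrices count gluings of polygons. For a complex Ginibre matrix $G$, with i.i.d.\ entries of law $\N_\C(0,1/N)$, these gluings are bipartite. Dubach and Mai recently used the structure of the powers of Ginibre eigenvalues to prove the following formula, whose case $k=1$ was treated in \cite{DubachCycles}.

\begin{theorem}[Bipartite Harer-Zagier formula \cite{DubachMai}]\label{thm:DM}
Let $F_n^+(x)=x(x+1)\cdots(x+n-1)$. For all positive integers $k,M,N$,
\[
N^{kM}\,\E\Big[\tr G^{kM}\,\overline{(\tr G^M)^k}\Big]=\frac1{kM+1}\sum_{l=0}^k(-1)^l\binom kl F^+_{kM+1}(N-lM).
\]
\end{theorem}

This identity holds however large $M$ is. Our subject is the law of the trace behind these moments when $M$ grows with $N$, and whether it depends on the entries being Gaussian. We consider $X=N^{-1/2}(\xi_{ab})_{a,b\le N}$, where the $\xi_{ab}$ are independent complex variables such that
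\begin{equation}\label{eq:A}
\E\,\xi_{ab}=0,\qquad \E\,\xi_{ab}^2=0,\qquad \E|\xi_{ab}|^2=1,\qquad \sup_{N,a,b}\E|\xi_{ab}|^8<\infty .
\end{equation}
They may be discrete and need not be identically distributed. The eigenvalues of $X$ are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_N|$. With $\Phi$ the standard normal distribution function, set
\[
y_N=\sqrt{\log N-2\log\log N-\log 2\pi},\qquad r_N=\exp\Big(\frac{y_N}{2\sqrt N}\Big),
\]
\[
B_{N,M}^2=\frac{2N}{M}\,\sinh\Big(\frac{M^2}{2N}\Big)\,\Phi\Big(y_N-\frac M{\sqrt N}\Big).
\]

\begin{theorem}[Traces of large powers]\label{thm:main}
Assume \eqref{eq:A}. Let $M=M(N)\to\infty$ be such that $M/\sqrt{N\log N}\to\tau\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $\tau\le1$, then $\tr X^M/B_{N,M}$ converges in distribution to $\N_\C(0,1)$.
\item If $1<\tau<\infty$, then
\[
\frac{\tr X^M}{r_N^M}\ \xrightarrow{\ d\ }\ \sum_{l\ge1}\Gamma_l^{-\tau/2}e^{i\theta_l},
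\]
where $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of rate one on $(0,\infty)$ and the $\theta_l$ are independent uniform angles. The limit is isotropic stable of index $2/\tau$.
\item If $\tau=\infty$, then $\tr X^M/\lambda_1^M\to1$ in probability.
\end{enumerate}
\end{theorem}

For $\tau<1$, the quantity $B_{N,M}^2$ is equivalent to the variance given by Theorem \ref{thm:DM}. In the window $M=\sqrt N(y_N+s)$, only a fraction $\Phi(-s)$ of this variance remains in the limit law. Convergence of moments, and hence of the genus expansion, does not locate the threshold $\tau=1$. Indeed, we show in Section \ref{sec:ginibre} that for $1/\sqrt2<\tau<1$ the normalized fourth moment of $\tr G^M$ diverges, although the limit is Gaussian.

Part (iii) relies on a statement about the outermost eigenvalues. Put $c_0=10^{-5}$ and
\[
r(v)=r_N\exp\Big(\frac{v}{2y_N\sqrt N}\Big),
\]
and define $v_i(X)\in[-\infty,\infty)$ by $|\lambda_i|=r(v_i(X))$.

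\begin{theorem}[Outermost moduli]\label{thm:moduli}
Assume \eqref{eq:A}. The matrices $X$ and $G$ can be coupled so that, with probability tending to one, the inequalities $v_i(X)>-c_0\log N$ and $v_i(G)>-c_0\log N$ hold for the same indices $i$, and $|v_i(X)-v_i(G)|\le1/\log N$ for all these indices.
\end{theorem}

For Wigner matrices, traces of large powers are Gaussian when $M\ll N^{2/3}$ \cite{SinaiSoshnikov}, and at $M\asymp N^{2/3}$ they are governed by the Airy process \cite{Soshnikov}. For Haar unitary matrices they are Gaussian for all exponents \cite{DuitsJohansson}; see also \cite{Irfan}. For non-Hermitian matrices with independent entries, the case of fixed $M$ belongs to the central limit theorems of \cite{RiderSilverstein,CESclt}. For growing $M$, moments of $|\tr G^M|^2$ are studied in \cite{SD}. To our knowledge, the transition in Theorem \ref{thm:main} is new even for Ginibre matrices. Its mechanism is that of the random energy model \cite{BKL,BBM,KK}, to which the block decomposition reduces the problem.

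Theorem \ref{thm:moduli} implies the Gumbel law for the spectral radius. That law is due to Rider \cite{Rider} for $G$, and to Cipolloni, Erd\H{o}s and Xu \cite{CEX} for complex i.i.d.\ entries with finite moments of all orders. We obtain a short proof of it under \eqref{eq:A}.

The passage from $G$ to $X$ is a Lindeberg argument \cite{Chatterjee}. The interpolation that we use, and the idea of carrying a priori bounds along it, come from Knowles and Yin \cite{KnowlesYin}. That two matching moments suffice at the non-Hermitian edge was shown for local statistics in \cite{CESedge}. The difficulty here is that $\tr X^M$ is a sum over the whole edge, with large cancellations, and that its moments are dominated by rare events. We build the required bounds, cancellations included, into a smooth cutoff which controls its own derivatives. These bounds then have to be checked only for $G$, and only with probability tending to one. For the derivatives of the trace, we deduce them from the Ginibre limit theorem itself, by subharmonicity. Our Gaussian estimates are specific to the complex case, and real entries are not covered.

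\medskip
\noindent The sections are arranged as follows:
\begin{itemize}
\item Section \ref{sec:prelim} collects the facts we need on Ginibre eigenvalues and random polynomials.
\item Section \ref{sec:ginibre} proves parts (i) and (ii) of Theorem \ref{thm:main} for $G$.
\item Section \ref{sec:general} extends them to all matrices satisfying \eqref{eq:A}.
\item Section \ref{sec:epilogue} proves Theorem \ref{thm:moduli}, recovers the Gumbel law, and deduces part (iii).
\end{itemize}

\subsection{Notations}
Throughout, $N$ is large, $[N]=\{1,\dots,N\}$, and
\[
t=M/\sqrt N,\qquad q=N^{1/100}.
\]
Constants $C$ do not depend on $N$ and may change from line to line. We write $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$. The matrices $E_{ab}=e_ae_b^*$ are called \emph{elementary}, and $\partial_{cd}$ is the holomorphic derivative in the entry $(c,d)$. A derivative of order $n$ in the real and imaginary parts of this entry is written $D_{cd}^n$. For a matrix $Y$, which will be clear from the context, we set
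\[
R(z)=(z-Y)^{-1},\qquad T(z)=zR(z)-1 .
\]
Beyond the spectral radius, $T(z)=\sum_{k\ge1}z^{-k}Y^k$.

\begin{definition}
A sequence of random variables $Z_N$ is \emph{subpolynomial} if $\P(|Z_N|>N^\epsilon)\to0$ for every $\epsilon>0$.
\end{definition}

\section{Preliminaries: Ginibre eigenvalues and random polynomials}\label{sec:prelim}

\subsection{Ginibre eigenvalues and their powers}
Let $\gamma_1,\gamma_2,\dots$ be independent gamma variables with parameters $1,2,\dots$. The following facts can be found in \cite[Chapters 4 and 6]{HKPV}.

The matrix $G$ is unitarily conjugate to $\Lambda+\Delta$, where $\Lambda$ is the diagonal matrix of eigenvalues and $\Delta$ is independent of $\Lambda$ and strictly upper triangular, with i.i.d.\ $\N_\C(0,1/N)$ entries. The eigenvalues form a determinantal process with a projection kernel and intensity
\[
\varrho(\lambda)=\frac N\pi\,\P(\gamma_N>N|\lambda|^2).
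\]
For a bounded real function $\phi\ge-1$, we have $\E\prod_i(1+\phi(\lambda_i))=\det(1+A)$, where $A\ge-1$ is the Hermitian matrix of $\phi$ in the basis of orthonormal monomials. Therefore
\begin{equation}\label{eq:dpp}
\E\prod_i\big(1+\phi(\lambda_i)\big)\le\exp\int_\C\phi\,\varrho .
\end{equation}
Finally, by Kostlan's theorem \cite{Kostlan}, the set $\{N|\lambda_i|^2\}$ is distributed as $\{\gamma_1,\dots,\gamma_N\}$.

\begin{theorem}[Block decomposition \cite{DubachPowers}]\label{thm:blocks}
Let $M\le N$. For $N-M<j\le N$, let $I_j=\{i\in[N]: i\equiv j \bmod M\}$. The $M$-th powers of the eigenvalues of $G$ are distributed as the union of $M$ independent blocks. Block $j$ has $|I_j|$ points, with joint density proportional to
\[
\prod_{a<b}|z_a-z_b|^2\prod_a|z_a|^{2(p-M)/M}e^{-N|z_a|^{2/M}},\qquad p=\min I_j .
\]
\end{theorem}

Kostlan's theorem holds for every radial weight \cite[Theorem 4.7.1]{HKPV}. Thus the moduli in block $j$ are distributed as $\{\rho_i:i\in I_j\}$, where
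\[
\rho_i=(\gamma_i/N)^{M/2}=e^{tY_i/2},\qquad Y_i=\sqrt N\log(\gamma_i/N).
\]

\begin{lemma}\label{lem:intensity}
Let $\nu$ be the intensity of $\{Y_1,\dots,Y_N\}$.
\begin{enumerate}[(a)]
\item We have $\nu(y)\sim\sqrt N\,\bar\Phi(y)$ uniformly for $|y|\le\log N$, and $\nu(y)\le C\sqrt N e^{y/\sqrt N}\bar\Phi(y)$ for all $y$.
\item The points $y_N(Y_i-y_N)$, whose set is distributed as $\{v_i(G)\}$, have intensity at most $Ce^{-v}$ on $v\ge-y_N^2/2$. On every half-line $(v_0,\infty)$ they converge to the Poisson process of intensity $e^{-v}\dd v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of the densities of $\gamma_1,\dots,\gamma_N$ at $x$ is $\P(\gamma_N>x)$, so $\nu(y)=\sqrt Ne^{y/\sqrt N}\P(Y_N>y)$. By Stirling's formula, $Y_N$ has density
\[
\frac{1+o(1)}{\sqrt{2\pi}}\exp\Big(-N\big(e^{y/\sqrt N}-1-y/\sqrt N\big)\Big).
\]
This is equivalent to $\varphi(y)$ for $|y|\le2\log N$, and at most $C\varphi(y)$ for $y\ge0$. This proves (a). For (b), substitute $y=y_N+v/y_N$, and use $\bar\Phi(y)\sim\varphi(y)/y$ together with
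\begin{equation}\label{eq:yN}
\sqrt N\,\varphi(y_N)=\log N\sim y_N^2 .
\end{equation}
The intensity in $v$ then tends to $e^{-v}$ and obeys the stated bound. The points are independent, and each exceeds $v_0$ with uniformly vanishing probability, so the limit is Poisson.
\end{proof}

\subsection{Random polynomials}
Gaussian hypercontractivity and the Paley-Zygmund inequality give the following; see \cite[Chapters 5 and 6]{Janson}.

\begin{lemma}\label{lem:hyper}
Let $P$ be a polynomial of degree at most $n$ in any number of Gaussian variables, with $\E|P|^2=\sigma^2$. Then $\P(|P|\ge\sigma/2)\ge 1/C_n$, and $\P(|P|>x\sigma)\le C_{n,p}\,x^{-p}$ for all $x,p>0$.
\end{lemma}

The next lemma applies to polynomials of unbounded degree.

\begin{lemma}\label{lem:log}
\begin{enumerate}[(a)]
\item If $Z_N$ is subpolynomial and $\E|Z_N|^2\le N^C$, then $\E\log_+|Z_N|=o(\log N)$.
\item Fix $j$, and let $P_N$ be random holomorphic polynomials on $\C^j$. Suppose that $\E\log_+|P_N(\zeta)|=o(\log N)$ uniformly on the torus $|\zeta_1|=\dots=|\zeta_j|=1$. Then the coefficient of any fixed monomial in $P_N$ is subpolynomial.
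\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\E\log_+|Z_N|\le\epsilon\log N+C\log N\,\P(|Z_N|>N^\epsilon)+N^{-2C}\E|Z_N|^2$. For (b), the function $\log_+|P_N|$ is subharmonic in each variable. By the Poisson formula, its supremum over $\{\max_i|\zeta_i|\le1/2\}$ is at most $3^j$ times its mean over the torus. We conclude by Markov's inequality and Cauchy's estimate.
\end{proof}

\section{Limit laws: the Ginibre case}\label{sec:ginibre}

In this section $\tau<\infty$. We write $\tr G^M=\sum_{N-M<j\le N}Z_j$, where $Z_j$ is the sum of the points of block $j$. These variables are independent and rotation invariant. Put
\begin{equation}\label{eq:mu}
\mu_i=\E\rho_i^2=\prod_{l=0}^{M-1}\frac{i+l}N\le\exp\Big(\frac MN(i-N)+\frac{t^2}2\Big).
\end{equation}
Since $M=o(N^{2/3})$, the two sides of this inequality are equivalent, uniformly for $|i-N|\le2M$.

\begin{proposition}\label{prop:moments}
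We have $\E|Z_j|^2=\mu_j$ and $\E|Z_j|^4=\mu_j(\mu_{j+M}+\mu_{j-M})$.
\end{proposition}

\begin{proof}
Let $n=|I_j|\ge2$. The Vandermonde determinant is the alternant with exponents $(0,\dots,n-1)$. Its product with $Z_j$ is the alternant with exponents $(0,\dots,n-2,n)$. Its product with $Z_j^2$ is the sum of those with exponents $(0,\dots,n-2,n+1)$ and $(0,\dots,n-3,n-1,n)$. For a radial weight, distinct alternants are orthogonal, and the one with exponents $(l_a)$ has squared norm $n!\prod_ah_{l_a}$, where $h_l$ is the squared norm of $z^l$. Here $h_l$ is proportional to $N^{-lM}\Gamma(p+lM)$, so $h_{l+1}/h_l=\mu_{p+lM}$. Since $j=p+(n-1)M$, the formulas follow.
\end{proof}

Summing over $j$ gives the case $k=1$ of Theorem \ref{thm:DM}, and
\begin{equation}\label{eq:var}
\E|\tr G^M|^2\sim\frac{2N}M\sinh(t^2/2).
\end{equation}
If $t\to\infty$, we also get $\E|\tr G^M|^4\ge\sum_j\mu_j\mu_{j+M}\sim\frac N{2M}e^{2t^2}$. The normalized fourth moment is therefore at least of order $e^{t^2}M/N$, which diverges when $\tau^2>1/2$.

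\subsection{Case of bounded $t$}
All the $\mu_i$ with $|i-N|\le2M$ are then of order one. Hence $\sum_j\E|Z_j|^4=O(M)$, while the variance is of order $M\to\infty$. As $\Phi(y_N-t)\to1$, Lyapunov's theorem and \eqref{eq:var} give (i) for $G$.

By passing to subsequences, we may assume from now on that $t\to\infty$.

\subsection{Reduction to independent eigenvalues}
When $t$ is large, one point dominates each block.

\begin{proposition}\label{prop:indep}
Let $W=\sum_{i\le N}\rho_ie^{i\theta_i}$, where the angles are uniform and independent of each other and of the $\rho_i$. For $t\ge1$, there is a coupling such that
\[
\E|\tr G^M-W|^2\le C\,\frac NM\,e^{-t^2/2}.
\]
\end{proposition}

\begin{proof}
Realize the moduli of block $j$ as $\{\rho_i:i\in I_j\}$, and rotate the block by an independent uniform angle. Then $Z_j=|Z_j|e^{i\theta_j}$, with $\theta_j$ uniform and independent of $|Z_j|$ and the moduli. Moreover
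\[
\big||Z_j|-\rho_j\big|\le\sum_{i\in I_j\setminus\{j\}}\rho_i .
\]
Take new independent angles for the indices $i\le N-M$. By orthogonality, Minkowski's inequality and \eqref{eq:mu},
\[
\E|\tr G^M-W|^2\le2\sum_j\Big(\sum_{i\in I_j\setminus\{j\}}\sqrt{\mu_i}\Big)^2\le2\sum_je^{-M(N-j)/N}\Big(\sum_{l\ge1}e^{(1-2l)t^2/4}\Big)^2 .\qedhere
\]
\end{proof}

This error is $o(B_{N,M}^2)$ when $\tau\le1$, and $o(r_N^{2M})$ when $\tau>1$, because $r_N^{2M}=e^{ty_N}=N^{\tau+o(1)}$. It remains to study $W$.

\subsection{Case $\tau\le1$}
Fix $v>0$, put $y'=y_N+v/y_N$, and let $W'$ be the sum of the terms of $W$ with $Y_i\le y'$. By Lemma \ref{lem:intensity}, $\P(W\ne W')\le Ce^{-v}$. The variance of $W'$ is $\int_{-\infty}^{y'}e^{ty}\nu(y)\dd y$. On $[t/2,y']$ we have, uniformly,
\[
e^{ty}\nu(y)\sim\sqrt N\,e^{t^2/2}\,\frac{\varphi(y-t)}y .
\]
Under the probability measure proportional to $\varphi(y-t)\one_{y\le y'}\dd y$, the variable $y-\min(t,y')$ is tight, and $\min(t,y')\sim t$. The integral over $[t/2,y']$ is therefore equivalent to
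\[
\frac{\sqrt N}t\,e^{t^2/2}\,\Phi(y'-t).
\]
The range $y\le t/2$ contributes $O(\sqrt N\,te^{3t^2/8})$, which is negligible since $\Phi(y'-t)=e^{-o(t^2)}$. Next, $(\log\Phi)'(x)\le C(1+x_-)$ and $(t-y_N)_+=o(y_N)$, so $\Phi(y'-t)\sim\Phi(y_N-t)$. Hence $\E|W'|^2\sim B_{N,M}^2$.

Each term of $W'$ has squared modulus at most $e^{ty'}=O(e^{ty_N})$. By \eqref{eq:yN},
\[
\frac{B_{N,M}^2}{e^{ty_N}}\sim\frac{\log N}t\cdot\frac{\Phi(y_N-t)}{\varphi(y_N-t)}\ge\frac{\log N}{Ct\,(1+(t-y_N)_+)}\longrightarrow\infty .
\]
Lindeberg's theorem thus applies to $W'/B_{N,M}$. Letting $v\to\infty$ proves (i) for $G$.

\subsection{Case $1<\tau<\infty$}
A point at $v=y_N(Y_i-y_N)$ contributes to $W/r_N^M$ a term of modulus $e^{tv/(2y_N)}$, and $t/y_N\to\tau$. By Lemma \ref{lem:intensity}, the sum of the terms with $v>-A$ converges in distribution to $\sum_{\Gamma_l<e^A}\Gamma_l^{-\tau/2}e^{i\theta_l}$. Splitting the other terms at $Y_i=y_N/2$, we see that their sum has variance at most
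\[
C\int_{-\infty}^{-A}e^{(t/y_N-1)v}\dd v+C\sqrt N\,e^{-ty_N/2}.
\]
The second term is $N^{(1-\tau)/2+o(1)}$. Both terms vanish as $N\to\infty$ and then $A\to\infty$, which proves (ii) for $G$. The limit is a symmetric Poisson sum with a rotation invariant L\'evy measure, giving mass $x^{-2/\tau}$ to $\{|z|>x\}$. It is therefore stable of index $2/\tau$.

\section{Limit laws: the general case}\label{sec:general}

\subsection{A comparison principle}
For $V\subset[N]$, define
\[
\omega_V(c,d)=\begin{cases}q^{22}&\text{if }c\in V\text{ and }d\in V,\\ q^{-19}&\text{if }c\notin V,\ d\notin V\text{ and }c\ne d,\\ q&\text{otherwise.}\end{cases}
\]
If $|V|$ is bounded, then
\begin{equation}\label{eq:cubes}
\sum_{c,d}\omega_V(c,d)^3\le N^2q^{-57}+CNq^3+Cq^{66}\le Cq^{143},
\end{equation}
which is much smaller than $N^{3/2}=q^{150}$.

\begin{definition}\label{def:control}
A \emph{control system} consists, for each $N$, of an open set $\U\subset\C^{N\times N}$, holomorphic functions $(u_\iota)_{\iota\in I}$ on $\U$, and sets $V_\iota\subset[N]$, with $|I|\le N^C$ and $|V_\iota|\le C$. Writing $\K_s=\{Y\in\U:\max_\iota|u_\iota(Y)|\le s\}$, we require that:
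\begin{enumerate}[(a)]
\item $\K_2$ is closed in $\C^{N\times N}$;
\item on $\K_2$, $|\partial_{cd}^nu_\iota|\le C\omega_{V_\iota}(c,d)^n$ for all $\iota,c,d$ and $n=1,2,3$;
\item $\P(G\in\K_{1/q})\to1$.
\end{enumerate}
\end{definition}

The matrix $X$ does not appear in this definition.

\begin{proposition}\label{prop:compare}
Assume \eqref{eq:A}, and consider a control system. Let $F$ be a measurable function on $\C^{N\times N}$ with $|F|\le C$. Suppose that $F$ is smooth on $\U$, and that $|D_{cd}^nF|\le C\omega_\emptyset(c,d)^n$ on $\K_2$ for $n=1,2,3$. Then $\E F(X)-\E F(G)\to0$.
\end{proposition}

\begin{proof}
Fix an integer $p\ge3$ such that $|I|\le q^{p/2}$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. On $\U$, set
\[
\Xi=\sum_{\iota\in I}|u_\iota|^{2p},\qquad\Psi=F\,\chi(\Xi),
\]
and extend $\chi(\Xi)$ and $\Psi$ by zero. They are supported in the closed set $\{\Xi\le1\}\subset\K_1$, so they are smooth everywhere. We will show that
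\begin{equation}\label{eq:goal}
\E\Psi(X)-\E\Psi(G)=O(q^{-4}).
\end{equation}
This is enough. Indeed, (c) gives $\E\chi(\Xi(G))\to1$, and \eqref{eq:goal} with $F=1$ then gives $\E\chi(\Xi(X))\to1$. The cutoff can thus be removed on both sides.

\medskip\noindent\textbf{First step: derivatives of $\Psi$.}
Put $w_\iota=|u_\iota|^{2p-3}$ and $\omega_\iota=\omega_{V_\iota}(c,d)$. To account for $F$, add one index $\iota$ with $w_\iota=1$ and $V_\iota=\emptyset$. On $\{\Xi\le1\}$, H\"older's inequality gives $\sum_\iota w_\iota\le1+|I|^{3/(2p)}\le2q$. On this set, $|D^n_{cd}\Xi|$ and $|D^n_{cd}F|$ are at most $C\sum_\iota w_\iota\omega_\iota^n$ for $1\le n\le3$. The chain rule and H\"older's inequality yield
\begin{equation}\label{eq:DPsi}
|D_{cd}^n\Psi|\le Cq^{n-1}\sum_\iota w_\iota\omega_\iota^n .
\end{equation}
In particular, with $\delta=q^{-23}$, we have $|D^n_{cd}\Psi|\le C\delta^{-n}$ everywhere for $0\le n\le3$.

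\medskip\noindent\textbf{Second step: a deterministic bound.}
We claim that for every matrix $Y$,
\begin{equation}\label{eq:sumsup}
\sum_{c,d}\ \sup_{|s|\le2\delta}|D_{cd}^3\Psi(Y+sE_{cd})|\le Cq^{146}.
\end{equation}
Only the discs $\{Y+sE_{cd}:|s|\le2\delta\}$ that meet $\{\Xi\le1\}$ contribute. Move along a segment in such a disc, starting from a point where $\Xi\le1$. As long as we stay in $\K_2$, each $u_\iota$ varies by at most $C\delta q^{22}=C/q$. Since $\K_2$ is closed and contains the open set $\{\max_\iota|u_\iota|<2\}$, we never leave it.

For any two points $Y',Y''$ of the disc, it follows that $w_\iota(Y')\le C(w_\iota(Y'')+q^{3-2p})$. Put $\bar w_\iota=w_\iota(Y)+q^{3-2p}$. If some disc contributes, then $\sum_\iota\bar w_\iota\le Cq$, and $w_\iota\le C\bar w_\iota$ on every contributing disc. By \eqref{eq:DPsi} and \eqref{eq:cubes}, the left side of \eqref{eq:sumsup} is at most $Cq^2\sum_\iota\bar w_\iota\,q^{143}$, as claimed.

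\medskip\noindent\textbf{Third step: interpolation.}
Take $X$ and $G$ independent. Form $X^\theta$ by taking each entry, independently, from $X$ with probability $\theta$ and from $G$ otherwise. Let $Q^{cd}$ be $X^\theta$ with its entry $(c,d)$ set to zero. Then
\[
\frac{\mathrm d}{\mathrm d\theta}\E\Psi(X^\theta)=\sum_{c,d}\E\big[\Psi(Q^{cd}+X_{cd}E_{cd})-\Psi(Q^{cd}+G_{cd}E_{cd})\big].
\]
Expand both terms to second order at $Q^{cd}$. The Taylor polynomials have the same expectation by \eqref{eq:A}. Let $x$ stand for $X_{cd}$ or $G_{cd}$.

If $|x|>\delta$, the remainder is at most $C(|x|/\delta)^8$ by the first step. These remainders contribute $O(N^2\delta^{-8}N^{-4})=O(q^{-16})$ in total.

If $|x|\le\delta$, the remainder is at most $C|x|^3\sup_{|s|\le\delta}|D^3_{cd}\Psi(Q^{cd}+sE_{cd})|$. The event $|X^\theta_{cd}|\le\delta$ is independent of $Q^{cd}$ and has probability at least $1/2$. Hence the expectation of this supremum is at most $2\,\E\sup_{|s|\le2\delta}|D^3_{cd}\Psi(X^\theta+sE_{cd})|$. By \eqref{eq:sumsup}, these remainders contribute $O(N^{-3/2}q^{146})=O(q^{-4})$. Integrating in $\theta$ gives \eqref{eq:goal}.
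\end{proof}

\subsection{Controlling the resolvent}
Let $\eta=N^{-1/2-10^{-4}}$, and let $\mathcal D_z$ be the event that $G$ has no eigenvalue within distance $\eta$ of $z$.

\begin{lemma}\label{lem:resolvent}
For the matrix $G$, uniformly in $r(-c_0\log N)\le|z|\le2$,
\[
\P\Big(\mathcal D_z\text{ holds and }\max_{a,b}|T_{ab}(z)|>q^{-23}\Big)\le CN^{-10}.
\]
\end{lemma}

\begin{proof}
Put $r_*=\exp(0.45\sqrt{\log N/N})$ and $\kappa(\lambda)=1/(N|z-\lambda|^2)$. Both $|z|-r_*$ and $1-r_*^2/|z|^2$ exceed $N^{-1/2}$. Thus $\kappa\le1$ on $|\lambda|\le r_*$, and $\varrho\le N/\pi$ gives
\begin{equation}\label{eq:inside}
\int_{|\lambda|\le r_*}\kappa\varrho\le-\log\Big(1-\frac{r_*^2}{|z|^2}\Big)\le\frac12\log N,\qquad\int_{|\lambda|\le r_*}\kappa^2\varrho\le1 .
\end{equation}
On $|\lambda|>r_*$, Lemma \ref{lem:intensity}(a) shows that $\varrho\le N^{0.6}$ and that $\varrho$ has total mass at most $N^{0.1}$. Hence
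\begin{equation}\label{eq:outside}
\int_{|\lambda|>r_*,\ |\lambda-z|\ge\eta}\kappa\varrho\le CN^{-0.4}\log N .
\end{equation}

\noindent\textbf{The Hilbert-Schmidt norm.}
We use the recursion that underlies the product formula of Bourgade and Dubach for eigenvector overlaps \cite{BourgadeDubach}. Let $h$ be an independent vector with i.i.d.\ $\N_\C(0,1/N)$ entries, and let $x=(z-\Lambda-\Delta)^{-1}h$. Then
\[
(z-\Lambda_{ii})x_i=h_i+\sum_{l>i}\Delta_{il}x_l .
\]
Given $\Lambda$ and the rows below $i$, the right side is a centered complex Gaussian of variance $(1+\sum_{l>i}|x_l|^2)/N$. Therefore
\[
1+\|x\|^2=\prod_i\big(1+\kappa(\Lambda_{ii})|g_i|^2\big),
\]
where the $g_i$ are i.i.d.\ $\N_\C(0,1)$ and independent of $\Lambda$. The mean of $\|x\|^2$ over $h$ is $\|R(z)\|_\HS^2/N$. Take $p=1000$ and
\[
\phi(\lambda)=\big(\E(1+\kappa(\lambda)|g_1|^2)^p-1\big)\one_{|\lambda-z|\ge\eta}.
\]
We have $\phi\le p\kappa+C\kappa^2$ on $|\lambda|\le r_*$. Everywhere, $\phi\le CN^{0.2}\kappa$, since $\kappa^p\le N^{0.2}$ when $|\lambda-z|\ge\eta$. Jensen's inequality, \eqref{eq:dpp}, \eqref{eq:inside} and \eqref{eq:outside} give
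\[
\E\Big[\big(1+\|R(z)\|^2_\HS/N\big)^p\,\one_{\mathcal D_z}\Big]\le\exp\int\phi\varrho\le CN^{p/2}.
\]
So on $\mathcal D_z$ we have $\|R(z)\|_\HS\le q^{1/2}N^{3/4}$, except with probability $Cq^{-p}=CN^{-10}$.

\medskip\noindent\textbf{The trace.}
We have $\tr T(z)=\sum_i\lambda_i/(z-\lambda_i)$. By \eqref{eq:dpp} with $\phi=\one_{|\lambda|>r_*}$, at most $N^{0.2}$ eigenvalues lie beyond $r_*$, except with probability $O(N^{-10})$. On $\mathcal D_z$ they contribute $O(N^{0.2}/\eta)$. For the others, put
\[
\psi(\lambda)=N^{-1/2}\frac{\lambda}{z-\lambda}\one_{|\lambda|\le r_*}.
\]
Then $|\psi|\le2$, $\int\psi\varrho=0$ by rotation invariance, and $\int|\psi|^2\varrho\le2\log N$. If $\psi'$ is one of $\pm\operatorname{Re}\psi$, $\pm\operatorname{Im}\psi$, then \eqref{eq:dpp} gives $\E\exp\sum_i\psi'(\lambda_i)\le N^C$. Hence $|\sum_i\psi(\lambda_i)|\le\log^2N$, and so $|\tr T(z)|\le N^{3/4}$ on $\mathcal D_z$, except with probability $O(N^{-10})$.

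\medskip\noindent\textbf{The entries.}
Let $A$ be the traceless part of $T(z)$, so that $\|A\|_\HS\le2\|R(z)\|_\HS$. Conjugate $G$ by an independent Haar unitary matrix, which preserves its law. By polarization, each entry of the conjugate of $A$ is a bounded combination of variables distributed as $g^*Ag/\|g\|^2$, with $g$ a standard complex Gaussian vector. Given $A$, we have $\E|g^*Ag|^2=\|A\|_\HS^2$. By Lemma \ref{lem:hyper}, all these entries are at most $q^{1/2}\|A\|_\HS/N$, except with probability $O(N^{-10})$. Altogether $|T_{ab}(z)|\le CqN^{-1/4}=Cq^{-24}$.
\end{proof}

\begin{proposition}\label{prop:circles}
Consider $O(\log^2N)$ circles $|z|=r(v)$ with $-c_0\log N\le v\le\log N$, and on each a grid of $O(N^3)$ points with mesh at most $N^{-3}$. Let $\U$ be the set of matrices with no eigenvalue on these circles. The functions $q^{22}T_{ab}(z)$, for $a,b\in[N]$ and $z$ in a grid, with the sets $V=\{a,b\}$, form a control system. On $\K_2$, we have $|T_{ab}(z)|\le3q^{-22}$ at all points of the circles.
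\end{proposition}

\begin{proof}
On $\K_2$, we have $\|R(z)\|\le1+2Nq^{-22}$ at grid points. The resolvent identity gives $\|R(z)\|\le N$ and $|T_{ab}(z)|\le3q^{-22}$ on the whole circles. A limit of matrices in $\K_2$ therefore lies in $\U$, which proves (a).

Property (b) follows from
\[
\partial_{cd}^nT_{ab}=n!\,z\,R_{ac}R_{dc}^{\,n-1}R_{db},
\]
since the diagonal entries of $R$ are bounded and the others are $O(q^{-22})$.

By Lemma \ref{lem:intensity}(b), the expected number of eigenvalues of $G$ within distance $\eta$ of the circles is $O(\log^2N\cdot y_N\sqrt N\eta\cdot N^{c_0})=o(1)$. Lemma \ref{lem:resolvent} and a union bound give (c).
\end{proof}

\subsection{Controlling the derivatives of the trace}
Assume $\tau<\infty$. Let $B=B_{N,M}$ if $\tau\le1$, and $B=r_N^M$ otherwise. In both cases $B\ge N^{-C}$. For $j\ge1$, $m\ge0$ and matrices $S_1,\dots,S_j$, define
\[
K_m(S_1,\dots,S_j)=\frac MB\,[z^{m-M}]\sum_{(i_1\,\cdots\,i_j)}\tr\big(S_{i_1}T(z)\cdots S_{i_j}T(z)\big),
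\]
where the sum is over the $(j-1)!$ cyclic orders of $[j]$, and $T$ is expanded at infinity. This is a polynomial in the underlying matrix $Y$, and we call $j$ its \emph{order}.

For $S=\sum_i\zeta_iS_i$ we have $1-z^{-1}(1+S)Y=(1-ST)(1-z^{-1}Y)$. Taking $\log\det$ gives
\begin{equation}\label{eq:mult}
K_m(S_1,\dots,S_j)=\frac M{(M-m)B}\,[\zeta_1\cdots\zeta_j]\ \tr\big((1+S)Y\big)^{M-m}.
\end{equation}

Cauchy's estimate on a circle bounds $K_m$ only up to a power of $N$. The next proposition removes this loss for Ginibre matrices.

\begin{proposition}\label{prop:noise}
Fix $j\ge1$ and $m\ge0$. For $Y=G$, the maximum of $q^{24j}|K_m(S_1,\dots,S_j)|$ over all elementary matrices $S_1,\dots,S_j$ is subpolynomial.
\end{proposition}

\begin{proof}
Put $k=M-m$, $f(Y)=\tr Y^k/B$ and $\beta=q^{24}$. Replacing $M$ by $k$ changes $B$ by a bounded factor. By Section \ref{sec:ginibre}, $f(G)$ is therefore tight, and $\E|f(G)|^2\le N^C$. Lemma \ref{lem:log}(a) gives $\E\log_+|f(G)|=o(\log N)$.

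\medskip\noindent\textbf{First step: Ginibre noise.}
Write $f(G+H)=\sum_lP_l(H)$, where $P_l$ is homogeneous of degree $l$ with coefficients depending on $G$. Let $G'$ be an independent copy of $G$, and put $\sigma_l^2=\E[|P_l(G')|^2\mid G]$. For $\zeta\in\C$,
\[
f(G+\zeta G')\overset d=(1+|\zeta|^2)^{k/2}f(G).
\]
The variables $P_l(G')$ are orthogonal, so comparing second moments gives
\begin{equation}\label{eq:sigma}
\E\sigma_l^2=\binom kl\E|f(G)|^2\le\frac{k^l}{l!}N^C,
\end{equation}
with $C$ independent of $l$. The same identity in law allows us to apply Lemma \ref{lem:log}(b) to $\zeta\mapsto f(G+\zeta k^{-1/2}G')$. Thus $k^{-l/2}P_l(G')$ is subpolynomial for each fixed $l$. By the lower bound in Lemma \ref{lem:hyper}, applied conditionally on $G$, so is $k^{-l/2}\sigma_l$.

\medskip\noindent\textbf{Second step: noise of rank $j$.}
Let $H=\beta H_1H_2^{\mathsf T}$, where $H_1,H_2$ are $N\times j$ matrices with i.i.d.\ $\N_\C(0,1/N)$ entries, independent of each other and of $G$. Write
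\[
P_l(H)=\sum_{\mathbf a,\mathbf b\in[N]^l}\Theta_{\mathbf a,\mathbf b}\prod_iH_{a_ib_i},
\]
with $\Theta$ invariant under simultaneous permutations of $\mathbf a$ and $\mathbf b$. Then $\sigma_l^2=l!\,N^{-l}\|\Theta\|_2^2$. Wick's formula expresses $\E[|P_l(H)|^2\mid G]$ as a sum over pairs of permutations of $[l]$. By the Cauchy-Schwarz inequality, each term is at most $\beta^{2l}N^{-2l}j^l\|\Theta\|_2^2$ in modulus. Hence
\[
\E\big[|P_l(H)|^2\mid G\big]\le l!\,(j\beta^2/N)^l\,\sigma_l^2 .
\]
Since $j\beta^2k/N\le1/q$, the first step shows that $P_l(H)$ is subpolynomial for each fixed $l$. By \eqref{eq:sigma}, we also have $\E|P_l(H)|^2\le q^{-l}N^C$ for all $l$, so the terms beyond a fixed degree are negligible in $L^2$. Thus $f(G+H)$ is subpolynomial, with a polynomially bounded second moment, and
\begin{equation}\label{eq:lowrank}
\E\log_+|f(G+H)|=o(\log N).
\end{equation}

\noindent\textbf{Third step: multiplicative perturbations.}
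For a deterministic matrix $A$, put $\ell(A)=\E\log_+|f(AG)|$. The function $f$ is invariant under conjugation, and the law of $G$ is invariant under unitary multiplication on both sides. So $\ell(A)$ depends only on the singular values of $A$.

It is also nondecreasing in them. Indeed, for diagonal matrices $0\le A\le A'$, we have $A'G\overset d=AG+e^{i\theta}(A'^2-A^2)^{1/2}G'$ for every $\theta$. Averaging over $\theta$ and using subharmonicity gives $\ell(A')\ge\ell(A)$.

Given $H_1$, the matrix $G+H$ is distributed as $\tilde AG$, where $\tilde A=(1+\beta^2H_1H_1^*)^{1/2}$. With probability at least $1/2$, this matrix has $j$ singular values above $\beta/2$, the others being $1$. If $S$ has rank at most $j$ and norm at most $\beta/3$, then $1+S$ has norm at most $\beta/2$ and at most $j$ singular values above $1$. By \eqref{eq:lowrank},
\[
\ell(1+S)\le2\,\E\,\ell(\tilde A)=o(\log N),
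\]
uniformly in such $S$. Take $S=\frac\beta{3j}\sum_i\zeta_iS_i$, and apply Lemma \ref{lem:log}(b) and \eqref{eq:mult}. We find that $\beta^jK_m(S_1,\dots,S_j)$ is subpolynomial for each fixed tuple of elementary matrices.

\medskip\noindent\textbf{Fourth step: all tuples at once.}
Replace $G$ by $U^*GU$, where $U$ is an independent Haar unitary matrix with columns $U_a$. This amounts to replacing each argument $E_{ab}$ by $U_aU_b^*$. For $V\subset[N]$ of size $2j$, let $\mathsf K_V$ be the resulting maximum of $|K_m|$ over tuples with all indices in $V$.

The columns $(U_a)_{a\in V}$ can be obtained by orthonormalizing vectors $g_1,\dots,g_{2j}$ with i.i.d.\ $\N_\C(0,1/N)$ entries. Except with exponentially small probability, the change of basis and its inverse have norm at most $2$. By multilinearity, $\mathsf K_V$ is then within a constant factor of
\[
\max_{\mathbf a,\mathbf b\in[2j]^j}\big|K_m(g_{a_1}g_{b_1}^*,\dots,g_{a_j}g_{b_j}^*)\big| .
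\]
Given $G$, this is a maximum over boundedly many Gaussian polynomials of degree $2j$. Let $\sigma(G)$ be the largest of their $L^2$ norms. The third step, for $V=[2j]$, and the lower bound in Lemma \ref{lem:hyper} show that $\beta^j\sigma(G)$ is subpolynomial. The upper bound in that lemma gives $\P(\mathsf K_V>N^\epsilon\sigma(G))=O(N^{-3j})$ for every $\epsilon>0$. A union bound over $V$ ends the proof.
\end{proof}

\subsection{The proof of parts (i) and (ii)}
Take the control system of Proposition \ref{prop:circles} for the single circle of radius $r=r(\log N)$, and restrict it to the set $\U$ of matrices with spectral radius less than $r$. It remains a control system, by continuity of eigenvalues and Lemma \ref{lem:intensity}(b).

Choose $C_1$ such that $Mr^M/B\le N^{C_1}$, and an integer $J\ge100C_1+1$. We add to the system all the functions
\[
u=q^{20j-m}K_m(S_1,\dots,S_j),\qquad1\le j\le J,\quad0\le m\le J,
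\]
where the $S_i$ are elementary and $V$ is the set of their row and column indices. Property (a) is preserved, and (c) follows from Proposition \ref{prop:noise}.

To check (b), we first note that on the new set $\K_2$,
\begin{equation}\label{eq:closure}
|K_m(S_1,\dots,S_j)|\le2q^{m-20j}\qquad\text{for }1\le j\le J+3,\quad 0\le m\le J+3 .
\end{equation}
This holds by definition if $j,m\le J$. Otherwise $m+2j>J$, and it follows from Cauchy's estimate $|K_m|\le N^{C_1}j!\,(3q^{-22})^j$.

Now let $E=E_{cd}$. Since $\partial_{cd}T=z^{-1}(TET+ET+TE+E)$, we have
\begin{equation}\label{eq:derivative}
\begin{aligned}
\partial_{cd}K_m(S_1,\dots,S_j)={}&K_{m+1}(S_1,\dots,S_j,E)+\sum_iK_{m+1}(\dots,S_iE+ES_i,\dots)\\
&+\sum_{i\ne l}K_{m+1}\big(S_iES_l,(S_h)_{h\ne i,l}\big).
\end{aligned}
\end{equation}
For $j=1$ there is also the term $z^{-1}\tr(S_1E)$ under the coefficient extraction, but it contributes nothing because $M\to\infty$. A product of elementary matrices is elementary or zero. Hence, for $n\le3$, $\partial_{cd}^nK_m$ is a sum of boundedly many terms $K_{m+n}$ with elementary arguments. Their orders $j'$ lie in $[1,j+n]$, and by \eqref{eq:closure} each contributes at most $2q^{\,n-20(j'-j)}$ to $|\partial_{cd}^nu|$. There are three cases.
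\begin{itemize}
\item If $c\ne d$ and neither is in $V$, all the products in \eqref{eq:derivative} vanish at every step. Then $j'=j+n$, and the bound is $Cq^{-19n}$.
\item If $c$ and $d$ are both in $V$, then $j'\ge j-n$, and the bound is $Cq^{21n}$.
\item Otherwise $j'\ge j$, and the bound is $Cq^n$. Indeed, if $c\ne d$ and $c\notin V$, every argument $S$ that occurs satisfies $SE=0$. If $c\ne d$ and $d\notin V$, every argument satisfies $ES=0$. In both situations the last sum in \eqref{eq:derivative} vanishes. If $c=d\notin V$, then $S_iE=ES_i=0$, so the $j$ initial arguments are never altered.
\end{itemize}
This proves (b), and we have a control system.

Finally, $\partial_{cd}(\tr Y^M/B)=K_1(E)$. By \eqref{eq:derivative} and \eqref{eq:closure}, the $n$-th derivative of $\tr Y^M/B$ on $\K_2$ is $O(q^{-19n})$ if $c\ne d$, and $O(q^n)$ if $c=d$. Proposition \ref{prop:compare} therefore applies to $F(Y)=\phi(\tr Y^M/B)$, for any smooth compactly supported function $\phi$ on $\C$:
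\[
\E\,\phi(\tr X^M/B)-\E\,\phi(\tr G^M/B)\longrightarrow0 .
\]
Together with Section \ref{sec:ginibre}, this proves parts (i) and (ii) of Theorem \ref{thm:main}. \qed

\section{Epilogue: the outermost eigenvalues and the highest powers}\label{sec:epilogue}

The resolvent control system alone is enough to locate the largest moduli.

\begin{proof}[Proof of Theorem \ref{thm:moduli}]
Subdivide $[-c_0\log N,\log N]$ into intervals of length at most $1/\log N$, using a set $\mathcal V$ of $O(\log^2N)$ points that contains both ends. Apply Proposition \ref{prop:circles} to the circles of radii $r(v)$, $v\in\mathcal V$. Let $\mathbf n(Y)$ be the vector of the numbers of eigenvalues of $Y$ outside these circles.

This vector is locally constant on $\U$. So Proposition \ref{prop:compare} applies to $F=\one_{\mathbf n(Y)\in A_N}$ for any sequence of sets $A_N$, and the total variation distance between $\mathbf n(X)$ and $\mathbf n(G)$ tends to zero. Couple the matrices so that these vectors agree with probability tending to one.

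When they agree and $v_1(G)\le\log N$, the same indices satisfy $v_i>-c_0\log N$ for both matrices. For each such index, $v_i(X)$ and $v_i(G)$ lie in the same interval of the subdivision. Since $\P(v_1(G)>\log N)\to0$, the theorem follows.
\end{proof}

By Lemma \ref{lem:intensity}(b), the points $v_i(X)$ therefore converge to the Poisson process of intensity $e^{-v}\dd v$. In particular,
\[
\P\big(|\lambda_1|\le r(v)\big)\longrightarrow\exp(-e^{-v}),
\]
which is the Gumbel law of \cite{Rider,CEX}, here under assumption \eqref{eq:A}.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Write $v_i=v_i(X)$ and $s=t/(2y_N)\to\infty$, so that $|\lambda_i/\lambda_1|^M=e^{-s(v_1-v_i)}$. The variable $v_1$ is tight, and $v_1-v_2$ converges in distribution to an almost surely positive variable. The sum
\[
\Sigma=\sum_{i:\,v_i>-c_0\log N}e^{2v_i}
\]
is tight for $G$ by the intensity bound in Lemma \ref{lem:intensity}(b), and hence for $X$ by Theorem \ref{thm:moduli}. For $s\ge2$,
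\[
\Big|\frac{\tr X^M}{\lambda_1^M}-1\Big|\le e^{-(s-2)(v_1-v_2)}\,e^{-2v_1}\,\Sigma+Ne^{-s(v_1+c_0\log N)},
\]
and both terms tend to zero in probability.
\end{proof}

\end{document}
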